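\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{discussion}{Discussion}

\newcommand{\bX}{\mathsf{X}}
\newcommand{\bU}{\mathsf{U}}
\newcommand{\bY}{\mathsf{Y}}
\newcommand{\bZ}{\mathsf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\TV}{\mathrm{TV}}

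\title{A Short Proof of the Finite-Time Bound\\ for Natural Actor-Critic in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-time guarantee of Cayci, He and Srikant for natural actor-critic in partially observed Markov decision processes (POMDPs), with finite-state controllers, linear function approximation and an $m$-step temporal difference critic. We give a short, self-contained proof for the same algorithm and step-sizes. Two observations do most of the work. First, completing one square reduces the analysis of the critic to the basic inequality for projected gradient steps, so that no Bellman fixed point or contraction argument is needed. Second, the regression problem of the actor is noiseless, because the parameter of the critic solves it exactly. The resulting bound is also sharper. The concentrability coefficient enters through its square root, the aliasing error decays as $\gamma^m$ instead of $\gamma^{m/2}$, and the factors $1/(1-\gamma^m)$ disappear.
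\end{abstract}

\section{Introduction}\label{sec:intro}

In a partially observed Markov decision process (POMDP), the controller sees the state only through a noisy channel, and an optimal decision may depend on everything observed so far. A common compromise is to compress the past into an internal state with finitely many values, and to optimize over the resulting finite-state controllers.

Cayci, He and Srikant \cite{CHS} proved a finite-time guarantee for a natural actor-critic (NAC) method over this class, called {\tt FS-NAC}. Their main result \cite[Theorem~4.4]{CHS} bounds the optimality gap by an optimization error, the errors of the critic and the actor, and an inference error that reflects the information lost in the compression. Its proof has four parts:
\begin{enumerate}
\item a four-term drift analysis of temporal difference (TD) learning around an auxiliary Bellman fixed point, which is then compared with the true value function;
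\item a general convergence theorem for stochastic gradient descent (SGD), with comparisons between an exact and an estimated regression loss;
\item a performance difference lemma for POMDPs;
\item a drift analysis of a Kullback--Leibler potential.
\end{enumerate}
In this paper, we show that much of this can be avoided.

\subsection{Main Contributions}
We prove Theorem~\ref{thm:main}, which yields \cite[Theorem~4.4]{CHS} as Corollary~\ref{cor:chs}. No lemma of \cite{CHS} and no convergence theorem is invoked.

\textbullet~\textbf{The critic by completing a square.} One identity, \eqref{eq:square}, compares the TD iterates with an arbitrary reference function. We take the true Q-function as the reference, although it does not satisfy a Bellman equation. The fixed point, the distribution shift and the beliefs then play no role in the analysis of the critic.

\textbullet~\textbf{The actor as noiseless regression.} The actor and the critic share their features, so the actor's loss vanishes on every sample at the critic's parameter. The projection inequality used for the critic therefore handles the actor too.

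\textbullet~\textbf{One use of the belief, and no potential.} The inference error comes from a single change of belief in the classical performance difference identity. The optimization error follows pointwise from the fact that a probability is at most one.

Appendix~A of \cite{CHS} also gives a finer, policy-dependent expression for the aliasing error. A second choice of reference function gives a smaller expression of the same kind. Discussion~\ref{disc:avg} states a qualification on how such an expression may be averaged over the random iterates.

\subsection{Related Work}

\textbf{NAC for POMDPs:} The model, the algorithm and the form of the bound are due to \cite{CHS}. The closest later work is by Lambrechts, Ernst and Mahajan \cite{LEM}, who follow the same route in detail and extend it to critics that see the hidden state. These are the only proofs of the theorem that we know. Guarantees for other algorithms are available for recurrent networks \cite{CE}, and for finite windows under filter stability \cite{KY,AES,HZV}.

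\textbf{Policy Evaluation:} Projected TD learning was analyzed in the manner of gradient descent in \cite{BRS}. Comparisons of TD learning with an arbitrary linear predictor appear in \cite{SW,Tel}. Ollivier \cite{Oll} and Liu and Olshevsky \cite{LO} observed that TD learning controls a Dirichlet seminorm of the error that is relevant to policy improvement, and \cite{LO} bounds it without a horizon factor. Our treatment of the advantage error in Appendix~\ref{app:fine} is in the same spirit.

\textbf{Natural Policy Gradient and Online Learning:} The remaining tools are classical. Lemma~\ref{lem:proj} is the regret inequality for online gradient descent \cite{Zin}, and its use for noiseless least squares follows \cite{CLW}. That a compatible critic's parameter is the natural gradient is due to Kakade \cite{Kak}. The performance difference identity is from \cite{KL}. The use of exponential weights at each state follows \cite{EKM}, and the transfer of errors by a change of measure follows \cite{AKLM}.

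\subsection{Notation}
For a distribution $\nu$ on a finite set, we write $\nu(f)=\sum_s\nu(s)f(s)$, $\langle f,g\rangle_\nu=\nu(fg)$ and $\|f\|_\nu^2=\nu(f^2)$. We set $\|\nu-\nu'\|_\TV=\frac12\sum_s|\nu(s)-\nu'(s)|$. If $f$ takes values in an interval of length $L$, then
\begin{equation}\label{eq:tv}
|\nu(f)-\nu'(f)|\le L\|\nu-\nu'\|_\TV .
\end{equation}
We fix $R>0$. The closed Euclidean ball of radius $R$ about $0\in\bR^d$ is $\cB$, and $\Proj$ is the projection onto $\cB$.

\section{POMDPs and Finite-State Controllers}\label{sec:model}
The hidden state $X_k$, observation $Y_k$, internal state $Z_k$ and control $U_k$ take values in finite sets $\bX,\bY,\bZ,\bU$. Let $I_k=(Y_k,Z_k)$ and $S_k=(I_k,U_k)$, with generic values $i$ and $s=(i,u)$. A finite-state controller (FSC) is a kernel $\pi(u|i)$, under which
\[
U_k\sim\pi(\cdot|I_k),\quad X_{k+1}\sim\cP(\cdot|X_k,U_k),\quad Y_{k+1}\sim\Phi(\cdot|X_{k+1}),\quad Z_{k+1}\sim\varphi(\cdot|Z_k,Y_k,U_k)
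\]
for fixed kernels $\cP,\Phi,\varphi$. Thus $(X_k,S_k)$ is a Markov chain. The reward is $r_k=r(X_k,U_k)\in[0,1]$, and the discount factor is $\gamma\in(0,1)$. For each $i$, the model specifies the law $b_0(\cdot,i)$ of $X_0$ given the initial knowledge $I_0=i$.

We write $\bE^\pi_s$ for the expectation when $S_0=s=(i,u)$ and $X_0\sim b_0(\cdot,i)$. For a fixed initial distribution $\xi$, we write $\bE^\pi_\xi$ for its average over $i\sim\xi$ and $u\sim\pi(\cdot|i)$.

\subsection{Value Functions}
For a function $f$ of $s$, let $(\pi f)(i)=\sum_u\pi(u|i)f(i,u)$, and let $D_\pi f=f-\pi f$ be its centered version. The Q-function, value function and advantage function are
\[
\cQ^\pi(s)=\bE^\pi_s\Big[\sum_{k\ge0}\gamma^kr_k\Big],\qquad \cV^\pi=\pi\cQ^\pi,\qquad \cA^\pi=D_\pi\cQ^\pi .
\]
Let $\pi^*$ be an FSC that maximizes $\cV^\pi(\xi)=\xi(\cV^\pi)$. The discounted visitation distributions are
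\[
\bd^\pi(i)=(1-\gamma)\sum_{k\ge0}\gamma^k\bP^\pi_\xi(I_k=i),\qquad \mu^\pi(i,u)=\bd^\pi(i)\pi(u|i).
\]
We abbreviate the norm and inner product of $\mu^\pi$ as $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$. Since $\pi f$ is a conditional mean under $\mu^\pi$,
\begin{equation}\label{eq:pyth}
\|f\|_\pi^2=\|D_\pi f\|_\pi^2+\|\pi f\|_{\bd^\pi}^2 .
\end{equation}

\subsection{Beliefs and the Inference Error}
The belief $b_k$ is the law of $X_k$ given the history $(I_0,U_0,Y_1,\dots,U_{k-1},Y_k)$. It is obtained from $b_0(\cdot,I_0)$ by the Bayes filter
\[
b_k(x)\propto\Phi(Y_k|x)\sum_{x'}\cP(x|x',U_{k-1})b_{k-1}(x').
\]
Let $\tau_k=\|b_k-b_0(\cdot,I_k)\|_\TV$, so that $\tau_0=0$. The inference error is
\[
\epsilon^{\pi^*}_{\rm inf}(\xi)=\bE^{\pi^*}_\xi\Big[\sum_{k\ge0}\gamma^k\tau_k\Big].
\]

\section{Natural Actor-Critic for POMDPs}\label{sec:alg}
This section recalls the method of \cite{CHS}.

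\subsection{Policy Parameterization}
We are given features $\psi(s)\in\bR^d$ with $\|\psi(s)\|_2\le1$, and we set $\pi_\theta(u|i)\propto\exp\langle\theta,\psi(i,u)\rangle$. The score function is the centered feature vector: $\nabla_\theta\log\pi_\theta=D_{\pi_\theta}\psi$.

\subsection{Sampling}
\begin{assumption}[Sampling oracle]\label{as:oracle}
For the current controller $\pi$, the learner can run independent copies of the system with initial knowledge $I_0\sim\bd^\pi$.
\end{assumption}
Thus a rollout has $S_0\sim\mu^\pi$, and its law given $S_0=s$ is that of $\bE^\pi_s$. This is \cite[Assumption~3.1]{CHS} as it is used in \cite[Appendix~A]{CHS}, and it is in force throughout. It includes the requirement $X_0\sim b_0(\cdot,I_0)$, which stopping a trajectory at a geometric time does not ensure in general.

\subsection{The Algorithm}
{\tt FS-NAC} starts from $\theta_0=0$. For $t=0,\dots,T-1$, it performs two steps with $\pi=\pi_t:=\pi_{\theta_t}$.

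\textbf{Step 1 (Critic).} Start from a fixed $\beta_0\in\cB$, and write $f_k=\langle\beta_k,\psi\rangle$. For $k=0,\dots,K-1$, draw a fresh $m$-step rollout and set
\[
g_k=\Big(\sum_{j<m}\gamma^jr_j+\gamma^mf_k(S_m)-f_k(S_0)\Big)\psi(S_0),\qquad \beta_{k+1}=\Proj(\beta_k+\alpha g_k).
\]
With $\bar\beta=\frac1K\sum_{k<K}\beta_k$, return $\widehat\cQ^\pi=\langle\bar\beta,\psi\rangle$ and $\widehat\cA^\pi=D_\pi\widehat\cQ^\pi$.

\textbf{Step 2 (Actor).} Let $\chi_t=\nabla_\theta\log\pi_t$ and $\cL_t(w;s)=\big(\langle w,\chi_t(s)\rangle-\widehat\cA^{\pi_t}(s)\big)^2$. Start from $w_0=0$. For $k=0,\dots,N-1$, draw a fresh $s_k\sim\mu^{\pi_t}$ and set
\[
w_{k+1}=\Proj\big(w_k-\zeta\nabla_w\cL_t(w_k;s_k)\big).
\]
With $\bar w_t=\frac1N\sum_{k<N}w_k$, set $\theta_{t+1}=\theta_t+\eta\bar w_t$.

The step-sizes are those of \cite{CHS}:
\[
\alpha=\frac1{\sqrt K},\qquad \zeta=\frac{R\sqrt{1-\gamma}}{\sqrt{2N}},\qquad \eta=\frac1{\sqrt T}.
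\]

\section{Finite-Time Bounds}\label{sec:bounds}
All results hold for arbitrary integers $m,K,N,T\ge1$. Let
\[
B=R+\frac1{1-\gamma},\qquad \epsilon^\pi_{\rm app}=\min_{\beta\in\cB}\|\langle\beta,\psi\rangle-\cQ^\pi\|_\pi .
\]

\subsection{Bounds for the Critic}

\begin{theorem}[$m$-step TD learning]\label{thm:critic}
For every FSC $\pi$,
\begin{equation}\label{eq:critic}
\sqrt{\bE\|\widehat\cA^\pi-\cA^\pi\|_\pi^2}\le\frac{3B}{K^{1/4}}+\epsilon^\pi_{\rm app}+\epsilon^\pi_{\rm pa}
\end{equation}
holds with either of the following choices of the perceptual aliasing error.
\begin{enumerate}
\item[\rm(a)] $\epsilon^\pi_{\rm pa}=\gamma^mB$. With this choice, the same bound holds for $\widehat\cQ^\pi-\cQ^\pi$.
\item[\rm(b)] $\epsilon^\pi_{\rm pa}=\gamma^mB\sqrt{\|\delta^\pi-\bd^\pi\|_\TV}+2\|\Gamma^\pi\|_\pi$, where $\delta^\pi$ is the law of $I_m$ in a rollout and
\[
\Gamma^\pi(s)=\frac1{1-\gamma}\bE^\pi_s\Big[\sum_{k\ge1}\gamma^{km}\tau_{km}\Big].
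\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:critic}, and part (b) in Appendix~\ref{app:fine}.

\begin{discussion}
In \cite[Theorems~4.1 and~4.4]{CHS}, the aliasing error is specified as $\cO\big(\gamma^{m/2}\mathsf{poly}(R,\frac1{1-\gamma})\big)$, and choice (a) meets this specification. The finer expression in \cite[Appendix~A]{CHS}, with the conditioning on $S_0$ used in Lemma~A.1 there, reads
\[
\frac{R+1}{1-\gamma}\sqrt{\frac{2\gamma^m\|\delta^\pi-\bd^\pi\|_\TV}{1-\gamma^m}}+\cO(1)\,\|\Gamma^\pi\|_\pi
\]
in our notation. For every $\pi$ and $m$, choice (b) is at most this expression with the constant $2$.
\end{discussion}

\subsection{Bounds for {\tt FS-NAC}}
Since $\pi_t$ gives positive probability to every control, $\mu^{\pi^*}$ is absolutely continuous with respect to $\mu^{\pi_t}$. The concentrability coefficient is
\[
C_t=\big\|\mu^{\pi^*}/\mu^{\pi_t}\big\|_{\pi_t}^2\ge1 .
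\]

\begin{theorem}[{\tt FS-NAC}]\label{thm:main}
Let $\rho=\big(\frac{R^2}{(1-\gamma)N}\big)^{1/4}$ and $\epsilon_{\rm stat}=3BK^{-1/4}+3\rho$. With either choice of $\epsilon^\pi_{\rm pa}$,
\begin{multline}\label{eq:main}
\frac{1-\gamma}{T}\sum_{t<T}\bE\big[\cV^{\pi^*}(\xi)-\cV^{\pi_t}(\xi)\big]\\
\le\frac{\log|\bU|+R^2/2}{\sqrt T}
+\frac1T\sum_{t<T}\bE\Big[\sqrt{C_t}\,\big(\epsilon_{\rm stat}+\epsilon^{\pi_t}_{\rm app}+\epsilon^{\pi_t}_{\rm pa}\big)\Big]
+2\epsilon^{\pi^*}_{\rm inf}(\xi).
\end{multline}
\end{theorem}

The proof is in Appendix~\ref{app:main}. To state the result in the form of \cite{CHS}, we need two constants from that paper. The first is a bound $\bar C_\infty\ge\sup_t\bE[C_t]$ \cite[Assumption~4.3]{CHS}. The second is $\ell_{\rm CFA}=\sup_t\epsilon^{\pi_t}_{\rm app}$ \cite[Definition~4.2]{CHS}, which serves there as a deterministic quantity and is accordingly understood as an almost sure bound.

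\begin{corollary}[Theorem~4.4 of \cite{CHS}]\label{cor:chs}
{\tt FS-NAC} satisfies
\begin{equation}\label{eq:chs}
(1-\gamma)\min_{t<T}\bE\big[\cV^{\pi^*}(\xi)-\cV^{\pi_t}(\xi)\big]
\le\frac{\log|\bU|+R^2}{\sqrt T}+8\bar C_\infty(\epsilon_{\rm critic}+\epsilon_{\rm actor})+2\epsilon^{\pi^*}_{\rm inf}(\xi),
\end{equation}
where
\begin{align*}
\epsilon_{\rm critic}&=\frac{(R+1)/(1-\gamma)}{K^{1/4}\sqrt{1-\gamma^m}}+\frac{\ell_{\rm CFA}}{1-\gamma^m}+\frac1T\sum_{t<T}\bE[\epsilon^{\pi_t}_{\rm pa}],\\
\epsilon_{\rm actor}&=\sqrt{\frac{2-\gamma}{1-\gamma}\cdot\frac R{\sqrt N}}+\ell_{\rm CFA},
\end{align*}
and $\epsilon^\pi_{\rm pa}=\gamma^mB=\cO\big(\gamma^{m/2}\mathsf{poly}(R,\frac1{1-\gamma})\big)$.
\end{corollary}

\begin{proof}
By Jensen's inequality, the middle term of \eqref{eq:main} with choice (a) is at most
\begin{equation}\label{eq:middle}
\sqrt{\bar C_\infty}\,\big(3BK^{-1/4}+3\rho+\ell_{\rm CFA}+\gamma^mB\big).
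\end{equation}
Now use $\bar C_\infty\ge1$, $B\le\frac{R+1}{1-\gamma}$ and $\rho\le\epsilon_{\rm actor}$, and bound the minimum by the average.
\end{proof}

\begin{discussion}[Averaging the policy-dependent error]\label{disc:avg}
With choice (b), both $\epsilon^{\pi_t}_{\rm pa}$ and $C_t$ are functions of the random parameter $\theta_t$, and \eqref{eq:main} keeps their product inside the expectation. By the Cauchy--Schwarz inequality, \eqref{eq:chs} always holds with choice (b) if $\bE[\epsilon^{\pi_t}_{\rm pa}]$ is replaced by the root mean square. It holds with the plain mean if $C_t\le\bar C_\infty$ almost surely. It also holds with the plain mean if $\gamma^m\le K^{-1/4}$, which is the tuning recommended in \cite{CHS}, because the factor $8$ then absorbs the last term of \eqref{eq:middle}. We do not claim the plain-mean version of the finer expression in the remaining case. The last step of the proof in \cite{CHS} averages the two factors separately without addressing their dependence, so it does not establish that version either. Corollary~\ref{cor:chs} is not affected.
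\end{discussion}

\section{Conclusion}
We derived the finite-time bound for {\tt FS-NAC} from a projection inequality, a completed square, a change of belief and the exponential weights bound. The argument improves the dependence on the concentrability coefficient and on the rollout length. The inference error is exactly that of \cite{CHS}, so estimates of it by filter stability, which we have not revisited, can be inserted unchanged.

\appendix

\section{Analysis of the Critic: Proof of Theorem~\ref{thm:critic}(a)}\label{app:critic}
The following inequality serves both the critic and the actor.

\begin{lemma}\label{lem:proj}
If $v_{k+1}=\Proj(v_k+\lambda g_k)$ with $\lambda>0$, then for every $v\in\cB$ and $n\ge1$,
\[
\sum_{k<n}\big(2\langle g_k,v-v_k\rangle-\lambda\|g_k\|_2^2\big)\le\frac{\|v_0-v\|_2^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
Projection does not increase the distance to $v$. Hence
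\[
\|v_{k+1}-v\|_2^2\le\|v_k-v\|_2^2-2\lambda\langle g_k,v-v_k\rangle+\lambda^2\|g_k\|_2^2,
\]
and we sum over $k<n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}(a)]
Let $\beta^\circ\in\cB$ attain $\epsilon^\pi_{\rm app}$, let $f^\circ=\langle\beta^\circ,\psi\rangle$, and define
\[
(\cT f)(s)=\bE^\pi_s\Big[\sum_{j<m}\gamma^jr_j+\gamma^mf(S_m)\Big].
\]
Each rollout is fresh, so $\bE[\langle g_k,\beta^\circ-\beta_k\rangle\mid\beta_k]=\langle\cT f_k-f_k,f^\circ-f_k\rangle_\pi$. Both $\|g_k\|_2$ and $\|\beta_0-\beta^\circ\|_2$ are at most $2B$. Lemma~\ref{lem:proj} with $\lambda=1/\sqrt K$ therefore gives
\[
\frac1K\sum_{k<K}\bE\big[2\langle\cT f_k-f_k,f^\circ-f_k\rangle_\pi\big]\le\frac{8B^2}{\sqrt K}.
\]
In any real inner product space,
\begin{equation}\label{eq:square}
2\langle x-z,y-z\rangle=\|z\|^2-\|x\|^2-\|y\|^2+\|x+y-z\|^2 .
\end{equation}
For an arbitrary function $Q$, take $x=\cT f_k-Q$, $y=f^\circ-Q$ and $z=f_k-Q$, and drop the last square. This yields
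\begin{equation}\label{eq:master}
\frac1K\sum_{k<K}\bE\Big[\|f_k-Q\|_\pi^2-\|\cT f_k-Q\|_\pi^2\Big]\le\frac{8B^2}{\sqrt K}+\|f^\circ-Q\|_\pi^2 .
\end{equation}
Choose $Q=\cQ^\pi$. The first $m$ rewards cancel in $\cT f_k-\cQ^\pi$, so
\[
|(\cT f_k-\cQ^\pi)(s)|=\gamma^m\Big|\bE^\pi_s\Big[f_k(S_m)-\sum_{j\ge0}\gamma^jr_{m+j}\Big]\Big|\le\gamma^mB .
\]
Since $\widehat\cQ^\pi$ is the average of the $f_k$, convexity gives
\[
\bE\|\widehat\cQ^\pi-\cQ^\pi\|_\pi^2\le\frac{8B^2}{\sqrt K}+(\epsilon^\pi_{\rm app})^2+(\gamma^mB)^2 .
\]
Take square roots. The bound for $\widehat\cA^\pi-\cA^\pi=D_\pi(\widehat\cQ^\pi-\cQ^\pi)$ follows from \eqref{eq:pyth}.
\end{proof}

\section{Convergence of {\tt FS-NAC}}\label{app:main}

\subsection{Performance Difference}
For a function $h(x,s)$ with $s=(i,u)$, let $\bar h(s)=\sum_xb_0(x,i)h(x,s)$.

\begin{lemma}[Change of belief]\label{lem:belief}
If $h$ takes values in an interval of length $L$, then for every FSC $\pi$ and all $s$ and $k$,
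\[
\big|\bE^\pi_s[h(X_k,S_k)-\bar h(S_k)]\big|\le L\,\bE^\pi_s[\tau_k].
\]
\end{lemma}

\begin{proof}
In the probability of a trajectory, the factors $\pi$ and $\varphi$ contain no hidden state, so they cancel in Bayes' formula. The law of $X_k$ given $S_0,\dots,S_k$ is therefore $b_k$. Condition on these variables and apply \eqref{eq:tv}.
\end{proof}

\begin{lemma}\label{lem:pdl}
For every FSC $\pi$,
\[
(1-\gamma)\big(\cV^{\pi^*}(\xi)-\cV^\pi(\xi)\big)\le\mu^{\pi^*}(\cA^\pi)+2\epsilon^{\pi^*}_{\rm inf}(\xi).
\]
\end{lemma}

\begin{proof}
Let $q(x,s)$ be the expected discounted reward under $\pi$ from $(X_0,S_0)=(x,s)$. Let $v(x,i)=\sum_u\pi(u|i)q(x,i,u)$ and $h=q-v$. Then $\bar h=\cA^\pi$ and $|h|\le\frac1{1-\gamma}$. The transition from $(X_k,S_k)$ to $(X_{k+1},I_{k+1})$ does not involve the policy, so $q(X_k,S_k)$ is the conditional mean of $r_k+\gamma v(X_{k+1},I_{k+1})$ under $\pi^*$ as well. Telescoping gives
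\[
\sum_{k\ge0}\gamma^k\bE^{\pi^*}_\xi[h(X_k,S_k)]=\cV^{\pi^*}(\xi)-\bE^{\pi^*}_\xi[v(X_0,I_0)]=\cV^{\pi^*}(\xi)-\cV^\pi(\xi).
\]
Apply Lemma~\ref{lem:belief} under $\pi^*$ to each term, with $L=\frac2{1-\gamma}$, and multiply by $1-\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If $\zeta>1/8$, then $\rho^2=\sqrt2\,\zeta/(1-\gamma)>1/9$, so $\epsilon_{\rm stat}>1$. In that case \eqref{eq:main} holds because its left side is at most $1$ and $C_t\ge1$. Assume from now on that $\zeta\le1/8$, and let $a_t=\langle\bar w_t,\chi_t\rangle$.

\textbf{The actor.} Condition on $\theta_t$ and on the critic's parameter $\bar\beta\in\cB$ at iteration $t$. Since $\chi_t=D_{\pi_t}\psi$, we have $\widehat\cA^{\pi_t}=\langle\bar\beta,\chi_t\rangle$, and hence
\[
\cL_t(w;s)=\langle w-\bar\beta,\chi_t(s)\rangle^2 .
\]
Put $L_k=\cL_t(w_k;s_k)$ and $g_k=-\nabla_w\cL_t(w_k;s_k)$. Then $\langle g_k,\bar\beta-w_k\rangle=2L_k$, and $\|g_k\|_2^2\le16L_k$ because $\|\chi_t(s)\|_2\le2$. Lemma~\ref{lem:proj} with $v=\bar\beta$ gives $(4-16\zeta)\sum_{k<N}L_k\le R^2/\zeta$. As $s_k$ is independent of $w_k$, convexity yields
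\begin{equation}\label{eq:actor}
\bE\|a_t-\widehat\cA^{\pi_t}\|_{\pi_t}^2\le\frac1N\sum_{k<N}\bE[L_k]\le\frac{R^2}{2\zeta N}\le\rho^2 .
\end{equation}

\textbf{The policy update.} By the softmax parameterization,
\[
\pi_{t+1}(u|i)=\frac{\pi_t(u|i)\,e^{\eta a_t(i,u)}}{\sum_{u'}\pi_t(u'|i)\,e^{\eta a_t(i,u')}} .
\]
Hoeffding's lemma \cite{Hoe} states that $\bE e^{\eta W}\le e^{\eta^2L^2/8}$ if $W$ has mean zero and lies in an interval of length $L$. It applies to $a_t(i,\cdot)=D_{\pi_t}\langle\bar w_t,\psi\rangle(i,\cdot)$ under $\pi_t(\cdot|i)$ with $L=2R$, so the denominator is at most $e^{\eta^2R^2/2}$. Since $\pi_0$ is uniform,
\[
1\ge\pi_T(u|i)\ge\frac1{|\bU|}\exp\Big(\eta\sum_{t<T}a_t(i,u)-\frac{T\eta^2R^2}2\Big).
\]
With $\eta=1/\sqrt T$, this gives, for every $s$,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t<T}a_t(s)\le\frac{\log|\bU|+R^2/2}{\sqrt T}.
\end{equation}

\textbf{Combining the bounds.} By Lemma~\ref{lem:pdl} and the Cauchy--Schwarz inequality,
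\[
(1-\gamma)\big(\cV^{\pi^*}(\xi)-\cV^{\pi_t}(\xi)\big)\le\mu^{\pi^*}(a_t)+\sqrt{C_t}\,\|\cA^{\pi_t}-a_t\|_{\pi_t}+2\epsilon^{\pi^*}_{\rm inf}(\xi).
\]
Given $\theta_t$, the coefficient $C_t$ is fixed. By \eqref{eq:critic}, \eqref{eq:actor} and the triangle inequality, the norm has conditional mean at most $\epsilon_{\rm stat}+\epsilon^{\pi_t}_{\rm app}+\epsilon^{\pi_t}_{\rm pa}$. Take expectations, average over $t<T$, and apply \eqref{eq:regret}.
\end{proof}

\section{Policy-Dependent Aliasing: Proof of Theorem~\ref{thm:critic}(b)}\label{app:fine}
This appendix is not needed for Corollary~\ref{cor:chs}. Its first step is an estimate of the type found in \cite{KY} and \cite[Lemma~A.1]{CHS}.

\begin{proof}
The operator $\cT$ is a contraction in the supremum norm on functions with values in $[0,\frac1{1-\gamma}]$. Let $Q$ be its fixed point, and put
\[
h(x,s)=\bE^\pi\Big[\sum_{j<m}\gamma^jr_j+\gamma^mQ(S_m)\,\Big|\,X_0=x,\ S_0=s\Big]\in\Big[0,\frac1{1-\gamma}\Big].
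\]
Then $\bar h=\cT Q=Q$. The Markov property of $(X_k,S_k)$ and telescoping give
\[
\cQ^\pi(s)-Q(s)=\sum_{k\ge0}\gamma^{km}\,\bE^\pi_s\big[h(X_{km},S_{km})-\bar h(S_{km})\big].
\]
By Lemma~\ref{lem:belief} and $\tau_0=0$, it follows that $|\cQ^\pi-Q|\le\Gamma^\pi$.

Now use \eqref{eq:master} with this $Q$, and let $e_k=f_k-Q$, so that $|e_k|\le B$. Since $U_m\sim\pi(\cdot|I_m)$, we have $(\cT f_k-Q)(s)=\gamma^m\bE^\pi_s[(\pi e_k)(I_m)]$. By Jensen's inequality and \eqref{eq:tv},
\[
\|\cT f_k-Q\|_\pi^2\le\gamma^{2m}\|\pi e_k\|_{\delta^\pi}^2\le\|\pi e_k\|_{\bd^\pi}^2+\gamma^{2m}B^2\|\delta^\pi-\bd^\pi\|_\TV .
\]
By \eqref{eq:pyth}, the bracket in \eqref{eq:master} is thus at least $\|D_\pi e_k\|_\pi^2-\gamma^{2m}B^2\|\delta^\pi-\bd^\pi\|_\TV$. Convexity gives
\[
\sqrt{\bE\|\widehat\cA^\pi-D_\pi Q\|_\pi^2}\le\frac{3B}{K^{1/4}}+\|f^\circ-Q\|_\pi+\gamma^mB\sqrt{\|\delta^\pi-\bd^\pi\|_\TV}.
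\]
Replacing $Q$ by $\cQ^\pi$ changes each side by at most $\|\Gamma^\pi\|_\pi$, which proves \eqref{eq:critic} with choice (b).
\end{proof}

\end{document}
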